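\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[paper=a4paper,top=3cm,left=2.7cm,right=2.7cm,bottom=3.2cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathscr{F}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\odim}{\dim_{\to}}
\newcommand{\pf}{\noindent\textbf{Proof:} }
\newcommand{\pfof}[1]{\noindent\textbf{Proof of #1:} }
\newcommand{\done}{\hfill$\blacksquare$\medskip}

\begin{document}
\title{One-dimensional Stochastic Gradient Descent\\ on a Fractal Set of Saddle Points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recursion $X_{n+1}-X_n=(f(X_n)+Y_{n+1})/n^\gamma$, and the corresponding SDE, when $f$ is comparable to $\dist(x,K)^k$ near a compact porous set $K$ and $k>1$. All points of $K$ are then degenerate saddle points of the same order. When $K$ is one point, Karatapanis showed that the threshold for convergence to $K$ is $\gamma=(k+1)/(2k)$. We prove that in general it is $(k+1)/(2k+\odim K)$, where $\odim$ is a dimension defined by covers whose lengths decrease in the direction of the drift. It can differ from both the Hausdorff and the box dimension.

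For a Cantor set of dimension $\delta$ this produces a new phase. If $(k+1)/(2k+\delta)<\gamma<(k+1)/(2k)$, the SDE a.s.\ avoids any given saddle point, yet it converges to some saddle point with positive probability. The law of its limit on $K$ is then equivalent to Hausdorff measure. For $\gamma>(k+1)/(2k)$ that law is purely atomic.
\end{abstract}

\section{Introduction}

Let $V:\RR\to\RR$ be a potential and put $f=-V'$. Stochastic gradient descent (SGD) is the system
\begin{equation}\label{eq:sgd}
X_{n+1}=X_n+a_n\big(f(X_n)+Y_{n+1}\big),\qquad a_n=n^{-\gamma},\quad \gamma\in(1/2,1],
\end{equation}
where the $Y_n$ are martingale differences. For $\gamma=1$ the same recursion describes the generalized urns of Hill, Lane and Sudderth \cite{HLS}; see the survey \cite{Pem07}. A finite limit of $X_n$ must be a zero of $f$, and one would like to know which zeros occur.

Linearly unstable zeros do not occur \cite{Pem90}. The same holds for whole sets of equilibria that are linearly unstable in a normal direction \cite{Ben,MHKC,RT}. Degenerate saddle points, where $f$ touches zero without changing sign, behave differently. Pemantle \cite{Pem91} showed that they can be limits of urns. Karatapanis \cite{Kar} treated $f(x)\asymp|x|^k$ with $k>1$. He proved that convergence to the origin has probability zero below, and positive probability above, the exponent
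\[
\tilde\gamma=\frac12+\frac1{2k}.
\]
The time that SGD with a small constant step spends near such a point is studied in \cite{DLL}. These results on degenerate saddle points concern one isolated point. They suggest that any $\gamma<\tilde\gamma$ is a safe choice when all saddle points have order $k$. We therefore ask:
\begin{enumerate}
\item If SGD escapes one saddle point of order $k$, does it escape a compact set of them?
\item If it does not, at which of them does it stop?
\end{enumerate}

Here is the setting. Fix $k>1$ and a nonempty compact set $K\subset\RR$. Put $d(x)=\min\{1,\dist(x,K)\}$, and let $f$ be continuous with
\begin{equation}\label{eq:f}
c_1d(x)^k\le f(x)\le c_2d(x)^k,\qquad c_1>0.
\end{equation}
We assume that $K$ is \emph{porous}: for some $\eta>0$, every interval $I$ with $|I|\le1$ contains an interval of length $\eta|I|$ that misses $K$. Given \eqref{eq:f}, this is the same as asking that $|V(x)-V(p)|\asymp|x-p|^{k+1}$ uniformly over $p\in K$ and $|x-p|\le1$. So, seen from any of its saddle points, $V$ is comparable to the potential of \cite{Kar}.

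We first give the intuition. In \cite{Pem91,Kar} the threshold comes from comparing the mean flow with the remaining variance, which decides whether one saddle point can be crossed. We also need to know how many can be crossed. At time $n$ the noise dominates the drift within distance $r_n=a_n^{1/(k+1)}$ of $K$, and a window of this length takes about $r_n^{-2k}$ steps to cross. Between times $n$ and $2n$ the process thus crosses about
\begin{equation}\label{eq:s}
nr_n^{2k}=r_n^{-s}\quad\text{windows, where}\quad s=\frac{k+1}{\gamma}-2k.
\end{equation}
The condition $\gamma<\tilde\gamma$ says that $s>0$. But a set of dimension $\delta$ occupies $r_n^{-\delta}$ windows. If $0<s<\delta$, the process keeps crossing saddle points, while the windows ahead of it split faster than it can get through them.

\subsection{Results for the continuous model}

The picture is simplest for the SDE
\begin{equation}\label{eq:sde}
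\mathrm{d}L_t=\frac{f(L_t)}{t^\gamma}\dd t+\frac1{t^\gamma}\dd B_t,\qquad t\ge1,
\end{equation}
on a Cantor set. For $\rho\in(0,1/2)$ let $K_\rho\subset[0,1]$ be the nonempty compact set with $K_\rho=\rho K_\rho\cup(1-\rho+\rho K_\rho)$. It is porous and has dimension $\delta=\log2/\log(1/\rho)$. The $2^i$ intervals of length $\rho^i$ in its construction are the \emph{basic intervals} of generation $i$. The normalized $\delta$-dimensional Hausdorff measure $\mu$ on $K_\rho$ gives each of them mass $2^{-i}$. For any $K$, we write $K^-$ for the countable set of points of $K$ that are isolated from the left.

\begin{thm}\label{thm:cont}
Let $K=K_\rho$ and $f=d^k$, and let $L_t$ solve \eqref{eq:sde} from any initial point. Then $L_t$ a.s.\ has a limit $L_\infty\in K\cup\{+\infty\}$. Let $\pi$ be the law of $L_\infty$ restricted to $K$.
\begin{enumerate}
\item If $\gamma\le\frac{k+1}{2k+\delta}$, then $\pi=0$.
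\item If $\frac{k+1}{2k+\delta}<\gamma<\tilde\gamma$, then $\pi$ and $\mu$ are mutually absolutely continuous.
\item If $\gamma=\tilde\gamma$, then $\pi\ne0$ and $\pi$ has no atoms.
\item If $\gamma>\tilde\gamma$, then $\pi$ is purely atomic and its set of atoms is $K^-$.
\end{enumerate}
\end{thm}

For the middle-thirds set and $k=2$, the two thresholds are $0.647\ldots$ and $3/4$. With $\gamma=2/3$, say, every given saddle point is avoided a.s., but the set of saddle points is not.

\subsection{Results for the discrete model}

To cover \eqref{eq:sgd} and \eqref{eq:sde} together, we consider adapted processes satisfying
\begin{equation}\label{eq:X}
X_{n+1}-X_n=a_n\big(f(X_n)+Y_{n+1}+e_n\big).
\end{equation}
Write $E_n$ and $\PP_n$ for conditioning on $\FF_n$. We assume that $e_n$ is $\FF_n$-measurable and that
\begin{equation}\label{eq:noise}
E_nY_{n+1}=0,\qquad \sigma_n^2:=E_nY_{n+1}^2\ge l>0,\qquad E_nY_{n+1}^4\le M,\qquad |e_n|\le Ma_n .
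\end{equation}
This includes the bounded nondegenerate noise of \cite{Kar}. The limit $X_\infty\in K\cup\{+\infty\}$ exists a.s.\ (Lemma \ref{lem:limit}).

An \emph{ordered cover} of a set is a finite cover by closed intervals $I_1,\dots,I_N$ of positive length, whose left endpoints are nondecreasing and whose lengths are nonincreasing. Define
\[
\odim K=\inf\Big\{t>0:\ \inf_{\text{ordered covers of }K}\ \sum_i|I_i|^t=0\Big\},\qquad \gamma_K=\frac{k+1}{2k+\odim K}.
\]
Covers by intervals of equal length can be ordered, so $\odim K$ lies between the Hausdorff and the lower box dimension. Call $K$ \emph{$\delta$-regular}, for $\delta>0$, if it carries a measure $\mu$ with $\mu([p-t,p+t])\asymp t^\delta$ for $p\in K$ and $t\le1$. In that case all three dimensions equal $\delta$. The set $K_\rho$ is an example. Other restrictions on covers, which do not involve the order of the line, give the intermediate dimensions of \cite{FFK}.

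The non-convergence result is as follows.

\begin{thm}\label{thm:nonconv}
If $\gamma<\gamma_K$, then $X_n\to+\infty$ a.s. If $K$ is $\delta$-regular, this also holds for $\gamma=\gamma_K$.
\end{thm}

For convergence we need, as in \cite{Kar}, that the process can still be behind the saddle points at a late time.

\begin{thm}\label{thm:conv}
Suppose that for some $x_0<\min K$ we have $\PP(X_n\le x_0)>0$ for infinitely many $n$. If $\gamma>\gamma_K$, then $\PP(X_\infty\in K)>0$.
\end{thm}

For $K=\{0\}$ these theorems give the threshold of \cite{Kar}. Proposition \ref{prop:example} exhibits a countable set $K$ with $\odim K>0=\odim(-K)$, so no notion of dimension that is invariant under reflection can replace $\odim$. The exponent that is safe for all sets of saddle points is the following.

\begin{cor}\label{cor:safe}
If $\gamma\le\frac12+\frac1{4k+2}$, then $X_n\to+\infty$ a.s.\ for every compact porous $K$. This fails for every larger $\gamma$.
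\end{cor}

The exponent $\tilde\gamma$ keeps a meaning for every $K$: it decides which kind of saddle point can be the limit.

\begin{thm}\label{thm:which}
\leavevmode
\begin{enumerate}
\item If $\gamma\le\tilde\gamma$, then $\PP(X_\infty\in K^-)=0$.
\item If $\gamma=\tilde\gamma$ and $K$ is $\delta$-regular, then $\PP(X_\infty=p)=0$ for every $p\in K$.
\item If $\gamma>\tilde\gamma$, then $\PP(X_\infty\in K\setminus K^-)=0$.
\end{enumerate}
\end{thm}

For the last result let $K=K_\rho$, and let $m(x)=\mu((-\infty,x])$ be the Cantor function. We make two further assumptions.
\begin{enumerate}
\item[(H1)] $|\sigma_n^2-\sigma^2|\le Ma_n$ for a constant $\sigma>0$.
\item[(H2)] $f$ is Lipschitz with $|f'|\le Cd^{k-1}$ a.e. There is $\kappa>0$ such that $f(x+y)=f(x)$ whenever $J$ and $J+y$ are basic intervals and $\dist(x,J)\le\kappa|J|$.
\end{enumerate}
Condition (H2) holds for $f=d^k$. It still holds if the corners of $d^k$ are rounded off in the same way in all gaps of the same length.

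\begin{thm}\label{thm:fine}
Let $K=K_\rho$ and $\gamma_K<\gamma<\tilde\gamma$, and assume {\rm(H1)} and {\rm(H2)}. Then the law of $X_\infty$ restricted to $K$ is absolutely continuous with respect to $\mu$. Moreover, there are deterministic sequences
\[
b_n\asymp n^{1-\gamma/\gamma_K},\qquad \varsigma_n^2\asymp n^{1-2\gamma(k+\delta)/(k+1)}
\]
such that the following hold a.s.\ on $\{X_\infty\in K\}$.
\begin{enumerate}
\item The total variation distance between the conditional law of $m(X_\infty)$ given $\FF_n$ and the normal law $N(m(X_n)+b_n,\varsigma_n^2)$ tends to zero.
\item $m(X_\infty)-m(X_n)\sim b_n$, and $X_\infty-X_n=n^{(1-\gamma/\gamma_K)/\delta+o(1)}$.
\end{enumerate}
\end{thm}

We do not decide whether $\pi\ll\mu$ at the single value $\gamma=\tilde\gamma$, nor what happens at $\gamma=\gamma_K$ for a general set that is not regular.

Section \ref{sec:prelim} makes the count \eqref{eq:s} rigorous. Sections \ref{sec:low} and \ref{sec:high} treat $\gamma\le\tilde\gamma$ and $\gamma>\tilde\gamma$. Section \ref{sec:cantor} proves Theorem \ref{thm:fine}, and Section \ref{sec:cont} proves Theorem \ref{thm:cont}.

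\section{Preliminary results}\label{sec:prelim}

In this section $K$ may be any nonempty closed porous set, not necessarily bounded. The constants $c,C>0$, and those implicit in $\asymp$ and $O(\cdot)$, are deterministic and may change from line to line. ``For large $n$'' refers to a deterministic threshold unless the statement concerns a fixed sample path. Put
\[
S_n=\sum_{j\ge n}a_j(Y_{j+1}+e_j),\qquad U_n=X_n+S_n,\qquad v_n^2=\sum_{j\ge n}a_j^2 .
\]
With $r_n$ and $s$ as in \eqref{eq:s}, we have
\begin{equation}\label{eq:scales}
a_n=r_n^{k+1},\qquad n=r_n^{-2k-s},\qquad v_n\asymp n^{1/2-\gamma}=r_n^{1-s/2}.
\end{equation}
Note that $\gamma<\gamma_K$ means $s>\odim K$. The series $S_n$ converges a.s., and Doob's inequality gives
\begin{equation}\label{eq:doob}
E_n\sup_{j\ge N}S_j^2\le Cv_N^2,\qquad N\ge n .
\end{equation}

\begin{lemma}\label{lem:limit}
The sequence $U_n$ is nondecreasing, and a.s.\ $X_n$ and $U_n$ have a common limit $X_\infty\in K\cup\{+\infty\}$.
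\end{lemma}
\pf We have $U_{n+1}-U_n=a_nf(X_n)\ge0$ and $S_n\to0$. A finite limit outside $K$ would force $\sum a_nf(X_n)=\infty$, which is a contradiction. \done

For $0<r\le1$ let $N_r(F)$ be the least number of closed intervals of length $r$ that cover $F$. Put
\[
D(x)=r+d(x),\qquad \nu_r(\mathrm{d}x)=r^{k-1}D(x)^{-k}\dd x .
\]
The measure $\nu_r$ counts the windows described in the introduction.

\begin{lemma}\label{lem:geom}
For every compact interval $I$, every $x\in\RR$ and every $t>0$,
\begin{gather}
2^{-k}\big(N_r(K\cap I)-1\big)\le\nu_r(I)\le C\big(N_r(K\cap I)+1+|I|\big),\label{eq:count}\\
\int_{x-t}^xd(y)^k\dd y\ge c\,t\min\{1,t+d(x)\}^k.\label{eq:porous}
\end{gather}
\end{lemma}
\pf Cover $K\cap I$ greedily from the left by intervals $[p,p+r]$ with $p\in K\cap I$. Their interiors are disjoint, all but the last lie in $I$, and each has $\nu_r$-mass at least $2^{-k}$. This is the lower bound in \eqref{eq:count}.

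For the upper bound, let $P$ consist of the endpoints of $I$ and one point from each interval of a minimal cover. Every $x\in I$ is within $r+\dist(x,K)$ of $P$. Hence $D(x)^{-k}\le1+2^k\sum_{p\in P}(r+|x-p|)^{-k}$, and we integrate using $k>1$.

If $t\le d(x)/2$, then $d\ge d(x)/2$ on $[x-t,x]$, which gives \eqref{eq:porous}. If $d(x)/2<t\le1$, porosity bounds the integral below by $ct^{k+1}$. If $t>1$, we apply porosity to $\lfloor t\rfloor$ unit intervals. \done

Our test functions come from the classical formula for the mean passage time of a one-dimensional diffusion. Let $h$ be Lipschitz, with $h\asymp d^k$ and $|h'|\le Cd^{k-1}$ a.e. For $0<a\le1$, $r=a^{1/(k+1)}$ and bounded measurable $u$, define
\[
Ru(x)=\frac1a\int_{-\infty}^xu(y)\exp\Big(-\frac1a\int_y^xh\Big)\dd y,\qquad g=R1 .
\]
The function $w=Ru$ solves $aw'+hw=u$. It is the only bounded solution, because nonzero solutions of the homogeneous equation are unbounded at $-\infty$.

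\begin{lemma}\label{lem:R}
Uniformly in $a$ we have $g\asymp D^{-k}$. If $u$ is Lipschitz with $|u|\le C$ and $|u'|\le C/r$, then $w=Ru$ has a Lipschitz derivative, and
\begin{equation}\label{eq:w}
|w|\le CD^{-k},\qquad |w'|\le Cr^{-1}D^{-k},\qquad |w''|\le Cr^{-k-2}\ \text{ a.e.}
\end{equation}
\end{lemma}
\pf Put $t_0=aD(x)^{-k}\le r$. On $[x-t_0,x]$ we have $h\le CD(x)^k$, so $g(x)\ge ct_0/a$. In the other direction,
\[
\frac1a\int_{x-t}^xh\ge c\,\frac{t}{t_0}-C\qquad\text{for all }t>0 .
\]
Indeed, this follows from \eqref{eq:porous} if $t\ge r$ or $d(x)\ge r$, and otherwise $t/t_0\le2^k$. Hence $g(x)\le Ct_0/a$.

The bound on $w$ follows from $|w|\le Cg$. The function $w'=(u-hw)/a$ is bounded and Lipschitz, and $aw''+hw'=u'-h'w=O(1/r)$ a.e. By uniqueness $w'=R(u'-h'w)$, so $|w'|\le Cg/r$. The equation then gives $|aw''|\le C/r$. \done

\begin{lemma}\label{lem:step}
Let $\phi'=w$, where $w'$ is Lipschitz and \eqref{eq:w} holds with $r=r_n$. Then
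\[
\phi(X_{n+1})-\phi(X_n)=a_n\Big(f(X_n)w(X_n)+\tfrac12\sigma_n^2a_nw'(X_n)+O(r_n)\Big)+\xi_{n+1},
\]
where $E_n\xi_{n+1}=0$, $E_n\xi_{n+1}^4\le Cr_n^4$ and $E_n\xi_{n+1}^2=\sigma_n^2a_n^2w(X_n)^2+O(r_n^{k+2})$.
\end{lemma}
\pf We drop the indices and write $\Delta=X_{n+1}-X_n$. Then
\[
E_n\Delta=af+ae,\qquad E_n\Delta^2=a^2\sigma_n^2+a^2(f+e)^2,\qquad E_n\Delta^4\le Ca^4.
\]
Apply Taylor's formula. After division by $a$, the errors in the conditional mean are at most
\[
|ew|\le Cr,\qquad a(f+e)^2|w'|\le Ca/r\le Cr,\qquad Ca^2\|w''\|_\infty\le Cr^k\le Cr .
\]
Let $\xi$ be the centered increment. The increment is at most $Cr^{-k}|\Delta|$ in absolute value, which gives the fourth moment. Finally, $\xi-aw(X_n)Y_{n+1}$ is the centering of a variable bounded by $Cr^{-k-1}\Delta^2$. Its conditional $L^2$ norm is therefore $O(r^{k+1})$, while that of $aw(X_n)Y_{n+1}$ is $O(r)$. \done

We can now estimate the signed number of windows crossed between times $n$ and $2n$, namely
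\[
Q_n=\int_{X_n}^{X_{2n}}\nu_{r_n}(\mathrm{d}x).
\]

\begin{prop}\label{prop:speed}
If $s\ge0$, then for large $n$
\[
E_nQ_n^2\le Cr_n^{-2s},\qquad \PP_n(Q_n\le cr_n^{-s})\le\frac1{1+cr_n^{-s}} .
\]
\end{prop}
\pf For $n\le j<2n$, the number $\theta_j=\sigma_j^2a_j/(2a_n)$ lies in $[l/4,\sqrt M]$. Take $h=c_1d^k/\sqrt M$, $a=a_n$ and $\phi'=g$. Since $r_j\asymp r_n$, Lemma \ref{lem:step} applies at each of these steps. We have
\[
fg+\tfrac12\sigma_j^2a_jg'=\theta_j+(f-\theta_jh)g\in[l/4,C].
\]
Summing and using \eqref{eq:scales}, we get for large $n$
\[
r_n^{k-1}\big(\phi(X_{2n})-\phi(X_n)\big)=A+Z,\qquad A\asymp r_n^{-s},\quad E_nZ=0,\quad E_nZ^2\le Cr_n^{-s}.
\]
By Lemma \ref{lem:R}, the left side has the same sign as $Q_n$ and is comparable to it. This gives the first bound. The second follows from Cantelli's inequality $\PP_n(Z\le-x)\le E_nZ^2/(E_nZ^2+x^2)$. \done

The last lemma of this section says that the remaining noise can land anywhere on its own scale.

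\begin{lemma}\label{lem:support}
Given $A,\epsilon>0$, there is $c>0$ such that $\PP_n(|S_n/v_n-z|<2\epsilon)\ge c$ for all large $n$ and all $\FF_n$-measurable $z$ with $|z|\le A$.
\end{lemma}
\pf Put $\alpha_j=a_j/v_n$, so that $\sum_{j\ge n}\alpha_j^2=1$ and $\max_{j\ge n}\alpha_j=O(n^{-1/2})$. Let $W_j=\sum_{n\le i<j}(\alpha_iY_{i+1}-z\alpha_i^2)$. Then $S_n/v_n-z=W_\infty+O(v_n)$.

Let $\varphi(x)=y^4$, where $y=(\epsilon^2-x^2)_+$. This is a $C^3$ function of compact support, with $\varphi'=-8xy^3$ and $\varphi''=48x^2y^2-8y^3$. Therefore
\[
\tfrac12\sigma_j^2\varphi''-z\varphi'\ge y^2(24\,l\epsilon^2-Cy)\ge-C\varphi .
\]
Taylor's formula gives $E_j\varphi(W_{j+1})\ge(1-C\alpha_j^2)\varphi(W_j)-C\alpha_j^3$. Iterating, we obtain $E_n\varphi(W_\infty)\ge c-O(n^{-1/2})$. Since $\varphi$ is bounded and vanishes outside $(-\epsilon,\epsilon)$, the lemma follows. \done

\section{Analysis of $X_n$ when $\gamma\le\frac12+\frac1{2k}$}\label{sec:low}

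Throughout this section $s\ge0$.

\subsection{The threshold $\gamma_K$}

Here we prove Theorem \ref{thm:nonconv}, and Theorem \ref{thm:conv} for $\gamma\le\tilde\gamma$. The process moves to the right while its scale $r_n$ shrinks, so a path that crosses $K$ traces out an ordered cover. The converse rests on a deterministic lemma.

\begin{lemma}\label{lem:cover}
Let $t>0$, $0<\theta<1$ and $t_j=\theta^j$. Let $F_j$, $j\ge j_0$, be sets with $\sup F_j\le\inf F_{j+1}$ and $N_{t_j}(F_j)\ge ct_j^{-t}$. Then every ordered cover of $\bigcup_{j\ge j_0}F_j$ with $|I_1|\le t_{j_0}$ satisfies $\sum|I_i|^t\ge c\theta^t$.
\end{lemma}
\pf For a covered point $x$, let $i(x)$ be the least $i$ with $x\in I_i$, and put $\ell(x)=|I_{i(x)}|$. Since the left endpoints are nondecreasing, $i(x)$ is nondecreasing in $x$. So $\ell$ is nonincreasing.

The inequality $\ell\le t_j$ holds on all of $F_j$ when $j=j_0$. It fails for large $j$, because the cover is finite and $F_j\neq\emptyset$. Take the largest $j$ for which it holds. Then $\ell>t_{j+1}$ at some point of $F_{j+1}$, and hence $t_{j+1}<\ell\le t_j$ on $F_j$. At least $N_{t_j}(F_j)$ intervals of the cover are therefore longer than $\theta t_j$. \done

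\pfof{Theorem \ref{thm:nonconv}} Put $x_j=X_{2^j}$ and $t_j=r_{2^j}$. Whenever $s>0$, Proposition \ref{prop:speed} and the Borel--Cantelli lemma show that a.s.\ $Q_{2^j}>ct_j^{-s}$ for all large $j$. By \eqref{eq:count}, a.s.\ on $\{X_\infty<\infty\}$ we then have
\begin{equation}\label{eq:many}
x_j<x_{j+1}\quad\text{and}\quad N_{t_j}\big(K\cap[x_j,x_{j+1}]\big)\ge ct_j^{-s}\qquad\text{for all large }j .
\end{equation}
Fix such a path and put $p=X_\infty$. By Lemma \ref{lem:cover} there is $c'>0$ with the following property. For every $\epsilon>0$, all ordered covers of $K\cap[p-\epsilon,p]$ by short enough intervals satisfy $\sum|I_i|^s\ge c'$.

This is impossible if $s>\odim K$. It is also impossible if $K$ is $\delta$-regular and $s=\delta$. Indeed, in that case $N_t(K\cap[p-\epsilon,p])\,t^\delta\le C\epsilon^\delta$ for all $t\le\epsilon$. \done

\pfof{Theorem \ref{thm:conv} when $\gamma\le\tilde\gamma$} Choose $s<s_1<s_2<\odim K$. Take a large $n$ with $\PP(X_n\le x_0)>0$, and put $n_j=2^jn$. By Proposition \ref{prop:speed} and Markov's inequality, the event
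\[
G=\{X_n\le x_0\}\cap\{Q_{n_j}\le r_{n_j}^{-s_1}\text{ for all }j\ge0\}
\]
has probability at least $(1-Cr_n^{2(s_1-s)})\,\PP(X_n\le x_0)>0$.

Suppose that $X_\infty=+\infty$ for some path in $G$. Put $y_j=\max_{i\le j}X_{n_i}$. Finitely many of the intervals $[y_j,y_{j+1}]$ with $y_j<y_{j+1}$ cover $K$, and each of them lies in $[X_{n_j},X_{n_{j+1}}]$. By \eqref{eq:count}, the set $K\cap[y_j,y_{j+1}]$ is covered by at most $Cr_{n_j}^{-s_1}$ intervals of length $r_{n_j}$. We may take their left endpoints in that set. Listed from left to right, all these intervals form an ordered cover of $K$ with
\[
\sum_i|I_i|^{s_2}\le C\sum_{j\ge0}r_{n_j}^{s_2-s_1}\le Cr_n^{s_2-s_1}.
\]
Since $s_2<\odim K$, such sums are bounded below by a positive constant. This is a contradiction if $n$ was taken large enough. Hence $X_\infty\in K$ a.s.\ on $G$. \done

\pfof{Corollary \ref{cor:safe}} The condition on $\gamma$ means $s\ge1$. The density of $\nu_r$ is at most $1/r$. So, in the notation of the proof of Theorem \ref{thm:nonconv}, a.s.\ $x_{j+1}-x_j\ge ct_j^{1-s}\ge c$ for all large $j$. If $s<1$, we apply Theorem \ref{thm:conv} to $K_\rho$ with $\delta>s$ and Gaussian noise. (The case $s<0$ of that theorem is proved in Section \ref{sec:high}.) \done

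The next example shows that the direction of the drift matters.

\begin{prop}\label{prop:example}
For every $\delta\in(0,1)$ there is a countable compact porous set $K$ with $\odim K=\delta$ and $\odim(-K)=0$.
\end{prop}
\pf Let $K_\rho$ have dimension $\delta$, and let $P_j$ be the set of left endpoints of its basic intervals of generation $j^2$. Put $F_j=-\rho^j(1-\rho+\rho P_j)$ and $K=\{0\}\cup\bigcup_{j\ge1}F_j$. Since $-K\subset K_\rho$, the set $K$ is porous and $\odim K\le\delta$.

For $0<t<\delta$ put $t_j=\rho^{j\delta/(\delta-t)}$. For large $j$ we have $N_{t_j}(F_j)\asymp(\rho^j/t_j)^\delta=t_j^{-t}$, so Lemma \ref{lem:cover} gives $\odim K\ge t$. On the other hand, $-K$ is covered by $[0,\epsilon]$ followed by a fixed finite number of arbitrarily short intervals. \done

\subsection{Points that cannot be limits}

We now prove the first two parts of Theorem \ref{thm:which}.

\begin{lemma}\label{lem:behind}
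Let $s=0$, $p\in K$ and $A>0$. Then a.s.\ on $\{X_\infty=p\}$ we have $X_n<p-Ar_n$ for all large $n$.
\end{lemma}
\pf Here $v_n\asymp r_n$, and $X_\infty\ge X_n+S_n$. By Lemma \ref{lem:support}, $\PP_n(X_\infty>p)\ge c$ on $\{X_n\ge p-Ar_n\}$ for large $n$. By L\'evy's 0--1 law, this conditional probability tends to zero a.s.\ on $\{X_\infty=p\}$. \done

\pfof{Theorem \ref{thm:which}, parts 1 and 2} If $s>0$, then \eqref{eq:many} shows that a finite limit is not isolated from the left. So let $s=0$.

Take $p\in K^-$. Proposition \ref{prop:speed} and the conditional Borel--Cantelli lemma give a constant $c>0$ such that a.s.\ $Q_{2^j}>c$ infinitely often. On $\{X_\infty=p\}$, however, Lemma \ref{lem:behind} gives for all large $n$
\[
Q_n\le r_n^{k-1}\int_{Ar_{2n}}^\infty t^{-k}\dd t\le CA^{1-k}.
\]
Taking $A$ large, we see that $\PP(X_\infty=p)=0$. Since $K^-$ is countable, part 1 follows.

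Now let $K$ be $\delta$-regular and $p\in K\setminus K^-$. By \eqref{eq:count}, $\mu(I)\le Cr^\delta(\nu_r(I)+1)$ for every compact interval $I$. Let $H_n$ be the $\mu$-mass of the interval between $X_n$ and $X_\infty$. Proposition \ref{prop:speed} gives
\[
EH_n\le C\sum_{j\ge0}r_{2^jn}^\delta\big(E|Q_{2^jn}|+1\big)\le Cr_n^\delta .
\]
There are $t_i\downarrow0$ with $p-t_i\in K$, and then $\mu([p-2t_i,p])\ge ct_i^\delta$. Given $A$, choose $n_i$ with $t_i\le Ar_{n_i}\le2t_i$ for large $i$. Then
\[
\PP(X_\infty=p,\ X_{n_i}<p-2Ar_{n_i})\le\PP(H_{n_i}\ge ct_i^\delta)\le CA^{-\delta},
\]
with $C$ independent of $A$. By Lemma \ref{lem:behind} the left side tends to $\PP(X_\infty=p)$. Letting $A\to\infty$ proves part 2. \done

\section{Analysis of $X_n$ when $\gamma>\frac12+\frac1{2k}$}\label{sec:high}

In this section we finish the proofs of Theorems \ref{thm:conv} and \ref{thm:which}. The assumption on $\gamma$ gives
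\begin{equation}\label{eq:small}
na_nv_n^{k-1}\asymp n^{(k+1)/2-k\gamma}\to0 .
\end{equation}
A \emph{gap} is a connected component of $\RR\setminus K$. We start with a quantitative form of the convergence result of \cite{Kar}.

\begin{lemma}\label{lem:trap}
There is $A$ such that the following holds for large $n$. On $\{\dist(X_n,K)\ge Av_n\}$, with $\PP_n$-probability at least $1/2$, the limit $X_\infty$ is the right endpoint of the gap containing $X_n$.
\end{lemma}
\pf Choose $\beta$ with $\frac{1-\gamma}{k-1}<\beta<\gamma-\frac12$, and put $w_j=\frac A4v_n(n/j)^\beta$. Applying \eqref{eq:doob} on dyadic blocks gives
\[
\PP_n(|S_j|>w_j\text{ for some }j\ge n)\le CA^{-2}\sum_{i\ge0}2^{i(2\beta+1-2\gamma)}\le\tfrac12
\]
for a large $A$. Suppose that $|S_j|\le w_j$ for all $j\ge n$, and let $(q,p)$ be the gap. Then $X_\infty\ge U_n>q$. By Lemma \ref{lem:limit}, it suffices to show that $X_\infty\le p$ when $p$ is finite.

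We prove by induction that $y_j:=p-U_j\ge2w_j$. This holds for $j=n$. If it holds for $j$, then $d(X_j)\le\min\{1,2y_j\}$. When $y_j\ge4w_j$, we get $y_{j+1}\ge(1-2c_2a_j)y_j\ge2w_{j+1}$. When $y_j<4w_j$, we get
\[
y_{j+1}\ge2w_j-c_2a_j(8w_j)^k\ge2w_{j+1}.
\]
The last step holds for large $n$, because $w_j-w_{j+1}\ge cw_j/j$, while $ja_jw_j^{k-1}\le na_nw_n^{k-1}\to0$ by the choice of $\beta$ and \eqref{eq:small}. \done

\pfof{Theorem \ref{thm:conv} when $\gamma>\tilde\gamma$} For large $n$, Lemma \ref{lem:trap} gives $\PP_n(X_\infty=\min K)\ge1/2$ on $\{X_n\le x_0\}$. \done

\pfof{Theorem \ref{thm:which}, part 3} Let $G=\{X_\infty\in K^-\cup\{+\infty\}\}$. By L\'evy's 0--1 law it suffices to show that $\PP_n(G)\ge c$ for large $n$. By Lemma \ref{lem:trap} we may assume that $\dist(X_n,K)<Av_n$.

By porosity there is a least $z\in[0,1]$ with $\dist(X_n+zv_n,K)\ge\eta v_n/2$. Lemma \ref{lem:support} gives $c_0>0$ with
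\[
\PP_n(|S_n-zv_n|<\eta v_n/8)\ge c_0 .
\]
By \eqref{eq:doob} we can fix an integer $\Lambda$, independent of $n$, such that $Av_{\Lambda n}\le\eta v_n/8$ and
\[
\PP_n\Big(\sup_{j\ge n}|S_j|\le\Lambda v_n,\ |S_{\Lambda n}|\le\eta v_n/8\Big)\ge1-c_0/2 .
\]
Suppose that both events occur. As long as $U_j-U_n\le v_n$, we have $d(X_j)\le(A+2\Lambda+1)v_n$. By induction and \eqref{eq:small}, for large $n$ and $n\le j\le\Lambda n$,
\[
U_j-U_n\le c_2\Lambda na_n\big((A+2\Lambda+1)v_n\big)^k\le\eta v_n/8 .
\]
Hence $X_{\Lambda n}=X_n+(U_{\Lambda n}-U_n)+S_n-S_{\Lambda n}$ is within $3\eta v_n/8$ of $X_n+zv_n$. Its distance from $K$ is at least $\eta v_n/8\ge Av_{\Lambda n}$. Lemma \ref{lem:trap}, applied at time $\Lambda n$, gives $\PP_n(G)\ge c_0/4$. \done

\section{Analysis of $X_n$ on a Cantor set when $\frac{k+1}{2k+\delta}<\gamma<\frac12+\frac1{2k}$}\label{sec:cantor}

\subsection{Introduction}

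Here $0<s<\delta<1$, and (H1) and (H2) are in force. To remove boundary effects we make the landscape periodic. Let $\hat K=K_\rho+4\mathbb{Z}$, and let $\hat f$ be the continuous $4$-periodic function that equals $f$ on $[-1,2]$ and is affine on $[2,3]$. It satisfies \eqref{eq:f} and the derivative bound of (H2) relative to $\hat K$. Extend $\mu$ periodically and put $m(x)=\int_0^x\mathrm{d}\mu$, which agrees with the Cantor function on $[-1,2]$.

Let $(\hat X_n^N)_{n\ge N}$ solve \eqref{eq:X} with drift $\hat f$, with the same $Y_n$ and $e_n$, and with $\hat X^N_N=X_N$. Until Section \ref{sec:end} we omit the hats and the index $N$. No constant depends on $N$. The main step is the following local limit theorem.

\begin{prop}\label{prop:llt}
In the periodic model $X_\infty<\infty$ a.s. There are deterministic $b_n\asymp r_n^{\delta-s}$ and $\varsigma_n^2\asymp r_n^{2\delta-s}$ such that the conditional law of $m(X_\infty)$ given $\FF_n$ has a density, which is within $Cr_n^{s/20}$ in $L^1$ of the density of $N(m(X_n)+b_n,\varsigma_n^2)$.
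\end{prop}

We will use two correctors, as in periodic homogenization: one for the drift and one for the quadratic variation. The point specific to the Cantor set is that $m$ measures passage times with an error of only a bounded number of windows, at every scale.

\subsection{Passage times and the Cantor function}

Define $R$ using $h=2f/\sigma^2$. Let $\mathcal A$ be the smallest algebra of functions of $(a,x)\in(0,1]\times\RR$ that contains the constants and is stable under $u\mapsto r^kRu$ and $u\mapsto hRu$. Its elements are $4$-periodic in $x$. A dot denotes the derivative $a\,\partial/\partial a$.

\begin{lemma}\label{lem:algebra}
Every $u\in\mathcal A$ has the following properties, with constants depending on $u$.
\begin{enumerate}
\item $|u|\le C$, and $u$ is Lipschitz in $x$ with $|u'|\le C/r$.
\item $\dot u\in\mathcal A$, and $(Ru)^{\displaystyle\cdot}=R\tilde u$, where $\tilde u=\dot u-u+hRu\in\mathcal A$.
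\item There is $\kappa_u>0$ such that $|u(x+y)-u(x)|\le C\exp(-c|J|/r)$ whenever $J$ and $J+y$ are basic intervals and $\dist(x,J)\le\kappa_u|J|$.
\end{enumerate}
\end{lemma}
\pf We prove the three parts in turn, by induction on the construction of $u$. Constants, sums and products cause no difficulty, so we consider $w=Ru$. Part 1 for $r^kw$ and $hw$ follows from \eqref{eq:w}.

For part 2, subtract the equations for $w$ at two parameters $a$ and $b$. Uniqueness of bounded solutions gives
\[
w_b-w_a=R_a\big(u_b-u_a-(b-a)w_b'\big),\qquad w_b'=(u_b-hw_b)/b .
\]
Thus $w_b\to w_a$ as $b\to a$. Dividing by $b-a$ and using dominated convergence, we get $\dot w=R\tilde u$ whenever $\dot u\in\mathcal A$. It follows that the dotted derivatives of $r^kw$ and $hw$ belong to $\mathcal A$.

For part 3 we may assume that $|J|\ge r$. Let $\kappa'=\min\{1,\kappa,\kappa_u\}$, and let $[x_1,x_2]$ be the $\kappa'|J|$-neighborhood of $J$. By (H2), on this interval $z(x)=w(x+y)-w(x)$ solves $az'+hz=u(\cdot+y)-u$. Hence
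\[
|z(x)|\le Cr^{-k}\exp\Big(-\frac1a\int_{x_1}^xh\Big)+C\exp(-c|J|/r)\,g(x).
\]
If $\dist(x,J)\le\kappa'|J|/2$, then \eqref{eq:porous} gives $a^{-1}\int_{x_1}^xh\ge c(|J|/r)^{k+1}$. So $|z(x)|\le Cr^{-k}\exp(-c|J|/r)$. We multiply by $r^k$, or by $h(x)=h(x+y)\le C|J|^k$, and decrease $c$. \done

For $u\in\mathcal A$ define
\[
\tau_u=\int_0^4Ru,\qquad \Delta_u(x)=\int_0^xRu-\tau_u\,m(x),\qquad \tau=\int_0^4 g.
\]

\begin{lemma}\label{lem:discrepancy}
We have $\tau\asymp r^{1-k-\delta}$. For every $u\in\mathcal A$,
\[
|\tau_u|+|\dot\tau_u|\le C\tau,\qquad |\Delta_u|+|\dot\Delta_u|\le Cr^{1-k}.
\]
\end{lemma}
\pf Since $\dot\tau_u=\tau_{\tilde u}$ and $\dot\Delta_u=\Delta_{\tilde u}$, only the undotted quantities need to be estimated. The claims on $\tau$ and $\tau_u$ follow from Lemma \ref{lem:R}, \eqref{eq:count} and $N_r(K_\rho)\asymp r^{-\delta}$.

Consider the periodic signed measure $\lambda=r^{k-1}(Ru\dd x-\tau_u\mu)$. It gives mass zero to a period, so it suffices to show that $|\lambda([-1,x])|\le C$ for $x\in[-1,3]$.

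Fix $0<\kappa'<\frac12-\rho$ for which part 3 of Lemma \ref{lem:algebra} holds for $r^kRu$. For a basic interval $J$, let $J^+$ be its closed $\kappa'|J|$-neighborhood. Let $i_*$ be the first generation with $\rho^{i_*}\le r$, and put $\epsilon_i=(r/\rho^i)^{k-1}$. Since $k>1$, we have $\sum_{i\le i_*}\epsilon_i\le C$.

Let $J$ have generation $i<i_*$ and children $J_0,J_1$. The sets $J_0^+$ and $J_1^+$ are disjoint subsets of $J^+$. On the rest $J^*$ of $J^+$ we have $d\ge c|J|$. Therefore
\[
|\lambda|(J^*)\le C\epsilon_i,\qquad |\lambda(J_0^+)-\lambda(J_1^+)|\le C\frac{|J|}r\exp(-c|J|/r)\le C\epsilon_i .
\]
The second bound uses Lemma \ref{lem:algebra} and $\mu(J_0^+)=\mu(J_1^+)$. As for $J^*$, we also have $|\lambda|([-1,3]\setminus[0,1]^+)\le C\epsilon_0$. Let $\lambda_i$ be the maximum of $|\lambda(J^+)|$ over generation $i$. Then
\[
\lambda_0\le C\epsilon_0,\qquad \lambda_{i+1}\le\tfrac12\lambda_i+C\epsilon_i,\qquad\text{and so}\qquad\sum_{i\le i_*}\lambda_i\le C .
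\]

Now follow the nested sets $J^+$ that contain $x$. For such a set of generation $i<i_*$, the part to the left of $x$ consists of a subset of $J^*$, at most two whole sets of the next generation, and at most one partial set of the next generation. In generation $i_*$ we have $|\lambda|(J^+)\le C|J|/r+Cr^{-\delta}2^{-i_*}\le C$. Altogether,
\[
|\lambda([-1,x])|\le C+C\sum_{i\le i_*}(\epsilon_i+\lambda_i)\le C .
\]
\done

\subsection{The law of $m(X_\infty)$}

From now on an index $n$ or $j$ on a function of $a$ means evaluation at $a_n$ or $a_j$. By (H1), Lemma \ref{lem:step} takes a simple form. If $\phi'=Ru$ at $a=a_n$, with $|u|\le C$ and $|u'|\le C/r_n$, then
\begin{equation}\label{eq:step}
\phi(X_{n+1})-\phi(X_n)=\tfrac12\sigma^2a_n\big(u(X_n)+O(r_n)\big)+\xi_{n+1}.
\end{equation}

Fix $u=(r^kg)^2\in\mathcal A$ and put $\bar u=\tau_u/\tau$. We have $\bar u\asymp1$. Indeed, if $d(x)\le r$, then $u\ge c$ and $h\le Cr^k$ on $[x-r,x]$, so $Ru(x)\ge cr^{-k}$. Such points $x$ occupy length at least $cr^{1-\delta}$ in a period. Define
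\[
\omega_n=\frac{\sigma^2r_n^2}{\tau_n^2},\qquad b_n=\frac{\sigma^2}2\sum_{j\ge n}\frac{a_j}{\tau_j},\qquad \varsigma_n^2=\sum_{j\ge n}\omega_j\bar u_j .
\]
By \eqref{eq:scales}, $a_n/\tau_n\asymp r_n^{\delta-s}/n$ and $\omega_n\asymp r_n^{2\delta-s}/n$. Hence $b_n\asymp r_n^{\delta-s}$ and $\varsigma_n^2\asymp r_n^{2\delta-s}$. These are the orders stated in Theorem \ref{thm:fine}.

\begin{lemma}\label{lem:mart}
We have $X_\infty<\infty$ a.s., and there are martingale differences $\zeta_j$ such that
\begin{gather}
m(X_\infty)-m(X_n)=b_n+\sum_{j\ge n}\zeta_{j+1}+O(r_n^\delta),\qquad E_j\zeta_{j+1}^4\le C\omega_j^2,\label{eq:decomp}\\
E_n\Big(\sum_{j\ge n}E_j\zeta_{j+1}^2-\varsigma_n^2\Big)^2\le C\varsigma_n^4r_n^s .\label{eq:qv}
\end{gather}
\end{lemma}
\pf Put $\psi(x)=\tau^{-1}\int_0^xg=m(x)+\Delta_1(x)/\tau$. Lemma \ref{lem:discrepancy} gives $|\psi-m|+|\dot\psi|\le Cr^\delta$, and so $|\psi_{j+1}-\psi_j|\le Cr_j^\delta/j$. Since $s<1$, we also have $a_jr_j/\tau_j\le Cr_j^\delta/j$. Thus \eqref{eq:step}, applied to the constant function $1$, yields
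\[
\psi_{j+1}(X_{j+1})-\psi_j(X_j)=\frac{\sigma^2a_j}{2\tau_j}+\zeta_{j+1}+O(r_j^\delta/j),\qquad \zeta_{j+1}=\xi_{j+1}/\tau_j .
\]
Lemma \ref{lem:step} gives the fourth moment bound, and also
\begin{equation}\label{eq:var}
E_j\zeta_{j+1}^2=\omega_j\big(u_j(X_j)+O(r_j)\big).
\end{equation}
All three terms in the increment of $\psi_j(X_j)$ form a.s.\ convergent series. So $m(X_n)$ is bounded, $X_\infty$ is finite, and \eqref{eq:decomp} follows.

To average \eqref{eq:var}, put
\[
\Theta(x)=\frac{2r^2}{a\tau^2}\int_0^xR(u-\bar u)=\frac{2r^2}{a\tau^2}\big(\Delta_u(x)-\bar u\Delta_1(x)\big).
\]
The prefactor is of order $r^{k-1+2\delta}$, so Lemma \ref{lem:discrepancy} gives $|\Theta|+|\dot\Theta|\le Cr^{2\delta}$. We apply \eqref{eq:step} to $u-\bar u$, and use \eqref{eq:var} and $\omega_jr_j\le Cr_j^{2\delta}/j$. This gives
\[
E_j\zeta_{j+1}^2-\omega_j\bar u_j=\Theta_{j+1}(X_{j+1})-\Theta_j(X_j)+\zeta'_{j+1}+O(r_j^{2\delta}/j).
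\]
Here the $\zeta_{j+1}'$ are martingale differences, with conditional variance at most $Cr_j^{2k+4\delta}=Cr_j^{4\delta-s}/j$. The sum over $j\ge n$ therefore has conditional $L^2$ norm at most $Cr_n^{2\delta-s/2}\le C\varsigma_n^2r_n^{s/2}$. This is \eqref{eq:qv}. \done

We use the following bound of Heyde and Brown \cite{HB}, in the form given by Haeusler \cite[Theorem 1]{Hae}.

\begin{thm}\label{thm:HB}
Let $Z_1,\dots,Z_N$ be square integrable martingale differences for a filtration $(\mathscr G_i)$, and let $\Phi$ be the standard normal distribution function. Then, with an absolute constant $C$,
\[
\sup_x\Big|\PP\Big(\sum_iZ_i\le x\Big)-\Phi(x)\Big|\le C\Big(\sum_iEZ_i^4+E\Big(\sum_iE(Z_i^2|\mathscr G_{i-1})-1\Big)^2\Big)^{1/5}.
\]
\end{thm}

The idea of obtaining a density from Gaussian approximations at all small scales is taken from Fournier and Printems \cite{FP}; see also \cite{DR,BC}.\medskip

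\pfof{Proposition \ref{prop:llt}} Apply Theorem \ref{thm:HB} to $\zeta_{j+1}/\varsigma_n$, $j\ge n$, conditionally on an arbitrary event of $\FF_n$, and let the number of terms tend to infinity. The fourth moments add up to $O(1/n)=O(r_n^s)$. By \eqref{eq:qv}, the conditional distribution function of $\varsigma_n^{-1}\sum_{j\ge n}\zeta_{j+1}$ is within $Cr_n^{s/5}$ of $\Phi$. By Chebyshev's inequality, the difference at $x$ is also at most $C/x^2$. Its $L^1$ norm is therefore at most $Cr_n^{s/10}$.

The $L^1$ distance between distribution functions is the Wasserstein distance $W_1$. Since $r_n^\delta\asymp\varsigma_nr_n^{s/2}$, we obtain from \eqref{eq:decomp} that
\begin{equation}\label{eq:W}
W_1\Big(\PP_n(m(X_\infty)\in\cdot\,),\ N(m(X_n)+b_n,\varsigma_n^2)\Big)\le C\varsigma_nr_n^{s/10}.
\end{equation}

Fix $n$. For $j\ge n$ let $p_j$ be the density of $N(m(X_j)+b_j,\varsigma_j^2)$, averaged with $E_n$. Then $\|p_j'\|_1\le1/\varsigma_j$. Averaging \eqref{eq:W} at time $j$, we see that $p_j$ is within $C\varsigma_jr_j^{s/10}$ of $\PP_n(m(X_\infty)\in\cdot\,)$ in $W_1$. So the difference $H$ of the distribution functions of $p_j$ and $p_{2j}$ satisfies
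\[
\|H\|_1\le C\varsigma_jr_j^{s/10},\qquad\|H''\|_1\le C/\varsigma_j .
\]
Taylor's formula gives $\|H'\|_1\le2\|H\|_1/t+t\|H''\|_1/2$ for all $t>0$. Taking $t=\varsigma_jr_j^{s/20}$, we get
\[
\|p_j-p_{2j}\|_1\le Cr_j^{s/20}.
\]
Hence $p_{2^in}$ converges in $L^1$, and the limit is within $Cr_n^{s/20}$ of $p_n$. By the convergence in $W_1$, this limit is a density of $\PP_n(m(X_\infty)\in\cdot\,)$. \done

\subsection{Return to the compact Cantor set}\label{sec:end}

We restore the hats. The function $m$ sends $\mu|_K$ to Lebesgue measure on $[0,1]$, and it is injective on $K$ outside a countable set. So for Borel $F\subset K$, the set $m(F)$ has Lebesgue measure $\mu(F)$.\medskip

\pfof{Theorem \ref{thm:fine}} Let $G_N=\{X_n\in[-1,2]\text{ for all }n\ge N\}$. These events increase to $\{X_\infty\in K\}$, up to a null set. On $G_N$ we have $X_n=\hat X^N_n$ for all $n\ge N$. If $F\subset K$ and $\mu(F)=0$, Proposition \ref{prop:llt} gives
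\[
\PP(X_\infty\in F)\le\sum_N\PP\big(m(\hat X_\infty^N)\in m(F)\big)=0 .
\]
This is the absolute continuity.

Apply Proposition \ref{prop:llt} to $\hat X^n$ at time $n$. The total variation distance in part 1 is then at most $Cr_n^{s/20}+\PP_n(G_n^c)$. For $n\ge N$ we have $\PP_n(G_n^c)\le\PP_n(G_N^c)$, which tends to zero a.s.\ on $G_N$. This proves part 1.

For each $\hat X^N$ and each $\epsilon>0$, Doob's inequality gives
\[
\PP\Big(\sup_{i\ge n}\Big|\sum_{j\ge i}\zeta_{j+1}\Big|>\epsilon b_n\Big)\le\frac{C\varsigma_n^2}{\epsilon^2b_n^2}\le C\epsilon^{-2}r_n^s .
\]
This is summable along the powers of $2$. By \eqref{eq:decomp}, $m(X_\infty)-m(X_n)\sim b_n$ a.s.\ on $G_N$.

By absolute continuity, it remains to check that $\mu([p-t,p])=t^{\delta+o(1)}$ as $t\downarrow0$ for $\mu$-a.e.\ $p$. The upper bound follows from regularity. If the basic interval of generation $i$ containing $p$ is a right child, then $\mu([p-\rho^{i-1},p])\ge2^{-i}=\rho^{i\delta}$. Under $\mu$ these events are independent and have probability $1/2$. So the ratio of consecutive such indices $i$ tends to $1$ for $\mu$-a.e.\ $p$, which gives the lower bound. \done

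\section{The continuous model}\label{sec:cont}

We deduce Theorem \ref{thm:cont} by observing the SDE at integer times.

\begin{lemma}\label{lem:sample}
Let $f$ be bounded and Lipschitz, and let $L_t$ solve \eqref{eq:sde}. Then $X_n=L_n$ satisfies \eqref{eq:X} and \eqref{eq:noise} for large $n$, and {\rm(H1)} with $\sigma=1$. Moreover, $\PP(L_n\in O)>0$ for every nonempty open set $O$ and every $n\ge2$.
\end{lemma}
\pf Write
\[
L_{n+1}-L_n=a_nf(L_n)+a_n(B_{n+1}-B_n)+W .
\]
For $t\in[n,n+1]$ we have $|t^{-\gamma}-a_n|\le a_n^2$ and $E_n(L_t-L_n)^4\le Ca_n^4$. Hence $E_nW^4\le Ca_n^8$. We take $e_n=E_nW/a_n$ and $Y_{n+1}=B_{n+1}-B_n+(W-E_nW)/a_n$. The last claim follows from Girsanov's theorem, since the drift is bounded. \done

All our proofs use \eqref{eq:noise} only for large $n$, so the discrete theorems apply.\medskip

\pfof{Theorem \ref{thm:cont}} The process $L_t$ is the sum of a nondecreasing process and an $L^2$-bounded martingale. So $L_\infty$ exists and equals $X_\infty$. Part 1 follows from Theorem \ref{thm:nonconv}, and part 3 from Theorems \ref{thm:conv} and \ref{thm:which}. In part 4, $\pi$ is carried by $K^-$ by Theorem \ref{thm:which}, and it charges every point of $K^-$ by Lemmas \ref{lem:trap} and \ref{lem:sample}.

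In part 2, Theorem \ref{thm:fine} gives $\pi\ll\mu$. Conversely, let $F\subset K$ with $\mu(F)>0$, and let $y\in(0,1)$ be a Lebesgue density point of $m(F)$. For large $n$, the set
\[
O_n=\{x\in(0,1):|m(x)+b_n-y|<\varsigma_n\}
\]
is open and nonempty, so $\PP(X_n\in O_n)>0$. On this event the law $N(m(X_n)+b_n,\varsigma_n^2)$ gives $m(F)$ mass $1-o(1)$, uniformly. By Proposition \ref{prop:llt} and \eqref{eq:doob}, with conditional probability $1-o(1)$ we have both $\hat X^n_\infty\in F$ and $\sup_{j\ge n}|S_j|\le1/2$.

In that case the monotonicity of $\hat X_j^n+S_j$ keeps $\hat X^n_j$ in $[-1,2]$ for all $j\ge n$. Hence $X_j=\hat X^n_j$ for all $j\ge n$, and $X_\infty\in F$. Therefore $\pi(F)>0$. \done

\end{document}
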